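\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Simpler Proof of Coverage for Rating Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decisions based on star ratings call for confidence intervals that are valid at
every sample size. Nowak and T\'anczos built such intervals from a
Kullback--Leibler region in the probability simplex, and used Csisz\'ar's
inequality to show that this region misses the true distribution with
probability at most $2e^{-nz}$. We prove the same guarantee from the
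intermediate value theorem and one product identity. The proof pares down the
classical change of measure until it needs no conditioning, no duality and no
convexity, not even the nonnegativity of the divergence. We also give short
proofs of the accompanying results on the shape of the region and on its
asymptotic exponent, the latter with an explicit error term.
\end{abstract}

\section{Introduction}

An average rating is of little use without a measure of its uncertainty. Nowak
and T\'anczos \cite{NT} obtain one by forming a confidence set for the whole
rating distribution and reporting the smallest and largest mean in that set.
Their central construction retains a candidate distribution when it is close, in
Kullback--Leibler (KL) divergence, to some distribution whose mean is the
observed average. Their main result is that the true distribution is retained
with high probability. This paper gives a simpler proof of that result.

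Our approach is to look directly at the samples on which the region fails.
Among those whose average is too high, take the lowest average, and reweight the
true distribution geometrically so that it has this mean. By the very definition
of failure, the reweighted distribution is far from the truth. As a consequence
it makes each of these samples much more likely than the truth does. Its total
mass is one, so the samples must be rare.

\subsection{Motivating Example}

Give three stars the values $0,\frac12,1$ and let the true distribution $P$ be
uniform. Passing to $Q=(\frac17,\frac27,\frac47)$ multiplies the probability of
a rating of value $w$ by $g(w)=\frac37\cdot4^{w}$. It therefore multiplies the
probability of a sequence of $n$ ratings with average $m$ by $g(m)^n$. The mean
of $Q$ is $\frac57$, and the same function gives the divergence:
$e^{\KL(Q,P)}=g(\frac57)$. So every sequence with average at least $\frac57$
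gains a factor of at least $e^{n\KL(Q,P)}$. The general proof is this
calculation.

\subsection{Related Work}\label{sec:related}

Nowak and T\'anczos deduce their guarantee from Csisz\'ar's inequality for convex
sets \cite{Csiszar}. That inequality is proved by conditioning the sample on the
deviation event, passing to the mean empirical distribution, and applying
Jensen's inequality on the space of sequences. Balsubramani
\cite{B20,B26} gives a concise account and refinements. A second step, which
rests on the convexity of KL balls, identifies the failure event with a pair of
half-spaces.

Another route starts from the Cram\'er--Chernoff tail bound
\cite{Cramer,Chernoff}, whose exponent is a Legendre transform $I$. Monotonicity
of $I$ on each side of the mean turns it into a bound on $I$ evaluated at the
sample average; see Garivier \cite[Section I-C]{Garivier}, and Polzehl and
Spokoiny \cite{PS} for exponential families. One then needs the duality between
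$I(m)$ and the least divergence among distributions of mean $m$. This is usually
proved by constructing an exponential tilt of mean $m$, with the extreme values
of $m$ treated separately.

Exponential tilting goes back to Esscher and Cram\'er, and it is the idea that we
use too. The closest argument we know is Chen's likelihood ratio method
\cite[Sections 2.3.2 and 5]{Chen}. It bounds the tail beyond a fixed threshold by
a pointwise comparison with a tilt whose mean is that threshold, provided that
such a tilt exists.

Section~\ref{sec:setup} fixes notation and says what is gained over these
arguments. Section~\ref{sec:results} contains the proof and its companions, and
Section~\ref{sec:conclusion} concludes.

\section{Problem setup}\label{sec:setup}

Distributions are probability vectors on $[k]=\{1,\dots,k\}$, $k\ge2$, written
$P=(p_j)$, $Q=(q_j)$, $R=(r_j)$. Zero entries are allowed, and we use the
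conventions $0^0=1$ and $0\log0=0$. Let $\KL(Q,P)=\sum_jq_j\log(q_j/p_j)$, which
is infinite if $q_j>0=p_j$ for some $j$. We write $\kl(m,u)$ for the divergence
between Bernoulli distributions with means $m$ and $u$.

A sequence $x\in[k]^n$ has probability $P^n(x)=\prod_ip_{x_i}$ and empirical
distribution $T_x$. The empirical distribution of $n$ independent draws from $P$
is $\hat P_n=(\hat p_j)$. Given real weights $w_j$, let $\cF(Q)=\sum_jw_jq_j$.
For $z>0$, the region of Nowak and T\'anczos is
\[
\C_\cF(\hat P_n,z)=\bigl\{Q:\ \KL(R,Q)<z\ \text{ for some $R$ with }
\cF(R)=\cF(\hat P_n)\bigr\}.
\]
We say that $x$ \emph{fails} if $P\notin\C_\cF(T_x,z)$. Spelled out, this means
\begin{equation}\label{eq:fail}
\KL(Q,P)\ge z\qquad\text{for every $Q$ with }\cF(Q)=\cF(T_x).
\end{equation}

\subsection{Contributions}

The three statements labelled as theorems in \cite{NT} are quoted from earlier
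work. The main result of that paper itself is the coverage guarantee, its
Proposition~1. We prove it as Theorem~\ref{thm:main}, for all $P$, $w$, $n$ and
$z$, without using any concentration or information inequality.

The saving comes from the word ``every'' in \eqref{eq:fail}. We may insert any
distribution with the right mean, so we never need to know which one minimizes
the divergence. Of the whole Chernoff route we keep only the construction of the
tilt. Aiming it at the lowest failing average removes the inversion of a tail
bound, and with it all need for monotonicity of $I$ or convexity of KL balls.
Indexing the tilts by the closed interval $[0,1]$ removes the extreme cases.
These devices are elementary and we claim no priority for them separately. The
contribution is the resulting proof, rather than a new technique.

The rest of the paper is not needed for Theorem~\ref{thm:main}. It recovers the
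other results of \cite{NT} on linear functionals by standard means, credited
where they are used. Our numbering 1--3 matches that of the propositions in
\cite{NT}.

\section{Results}\label{sec:results}

We first treat the region $\C_\cF$, and then the two sets with which it is
intersected to produce the final intervals.

\subsection{Linear functionals}

\begin{theorem}[Proposition 1 of \cite{NT}]\label{thm:main}
For every distribution $P$, linear functional $\cF$, $n\ge1$ and $z>0$,
\[
\Pr\bigl(P\notin\C_\cF(\hat P_n,z)\bigr)\le2e^{-nz}.
\]
\end{theorem}

\begin{proof}
Discard the letters with $p_j=0$, and let $M$ be the largest remaining weight.
Let $A$ be the set of failing sequences $x$ with $\cF(T_x)\ge\cF(P)$. Replacing
$w$ by $-w$ does not change which sequences fail, so it suffices to show that
$P^n(A)\le e^{-nz}$. Assume that $A$ is nonempty, and put
$m=\min_{x\in A}\cF(T_x)\in[\cF(P),M]$.

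For $s\in[0,1]$ define a distribution $Q$ by
\[
q_j=\frac{p_j\,s^{M-w_j}}{Z},\qquad Z=\sum_jp_j\,s^{M-w_j}>0.
\]
The mean $\cF(Q)$ is continuous in $s$. It equals $M$ at $s=0$ and $\cF(P)$ at
$s=1$, so we can fix $s$ with $\cF(Q)=m$. As $m$ is the average of a failing
sequence, \eqref{eq:fail} gives $\KL(Q,P)\ge z$.

For any distribution $R$ on the remaining letters,
\[
\prod_j(q_j/p_j)^{r_j}=s^{M-\cF(R)}/Z,
\]
and the right side is nondecreasing in $\cF(R)$. For $x\in A$ we have
$\cF(T_x)\ge m=\cF(Q)$, so comparing $R=T_x$ with $R=Q$ yields
\[
\frac{Q^n(x)}{P^n(x)}=\prod_j(q_j/p_j)^{nT_x(j)}
\ \ge\ \prod_j(q_j/p_j)^{nq_j}=e^{n\KL(Q,P)}\ \ge\ e^{nz}.
\]
Hence $P^n(A)\le e^{-nz}Q^n(A)\le e^{-nz}$.
\end{proof}

The bound is attained for every $n$. For a fair coin with $w=(0,1)$ and
$z=\log2$, exactly the two constant sequences fail.

For the next two results, normalize the weights to lie in $[0,1]$, as in
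\cite{NT}. Both follow from one instance of the weighted AM--GM inequality: if
$\KL(R,Q)<\infty$ and $a,b\ge0$, then
\begin{equation}\label{eq:amgm}
a^{\cF(R)}b^{1-\cF(R)}e^{-\KL(R,Q)}
=\prod_{j:\,r_j>0}\Bigl(\frac{q_j\,a^{w_j}b^{1-w_j}}{r_j}\Bigr)^{r_j}
\le\sum_jq_j\,a^{w_j}b^{1-w_j}.
\end{equation}
This is the easy half of the Gibbs (Donsker--Varadhan) variational formula.

The first result says that the region is widest at the two-point distributions
$P_u=(1-u,0,\dots,0,u)$. For the extremes to be attained we use the closed region
$\overline\C_\cF$, defined with $\le z$ in place of $<z$.

\begin{proposition}\label{prop:geometry}
Suppose that $w_1=0$, $w_k=1$ and all other weights lie in $(0,1)$. Let
$m=\cF(\hat P_n)$ and $[L,U]=\{u\in[0,1]:\kl(m,u)\le z\}$. Then
$\cF(\overline\C_\cF)=[L,U]$, and the values $L$ and $U$ are attained only at
$P_L$ and $P_U$.
\end{proposition}

\begin{proof}
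Since $\KL(P_m,P_u)=\kl(m,u)$, the region contains $P_u$ for all $u\in[L,U]$.
Conversely, suppose that $\KL(R,Q)\le z$ and $\cF(R)=m$, and put $u=\cF(Q)$. If
$u\in\{0,1\}$, then $Q=P_u$ is a point mass, so $R=Q$ and $u=m\in[L,U]$.
Otherwise take $a=m/u$ and $b=(1-m)/(1-u)$ in \eqref{eq:amgm}, and bound each term
by its chord, as Hoeffding does \cite{Hoeffding}:
\[
e^{\kl(m,u)-z}\le\sum_jq_j\,a^{w_j}b^{1-w_j}
\le\sum_jq_j\bigl(w_ja+(1-w_j)b\bigr)=1.
\]
Thus $u\in[L,U]$. If this $u$ is an endpoint, then $\kl(m,u)=z>0$ by continuity.
So $a\ne b$ and equality holds throughout. The chord bound is then strict for
$0<w_j<1$, which forces $Q=P_u$.
\end{proof}

\subsubsection{Asymptotic performance}

The second result says that small deviations have the Gaussian exponent. The
proof in \cite{NT} bounds the least divergence from above, localizes the
minimizer with Pinsker's inequality, passes to the $\chi^2$ divergence and solves
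the resulting quadratic program. Inequality \eqref{eq:amgm} holds for all $R$ at
once, so these four steps can be skipped. This is the usual transportation
argument \cite[Chapter 4]{BLM}, and Appendix~\ref{app:asymptotics} carries it out.

\begin{proposition}\label{prop:asymptotics}
Let $\mu=\cF(P)$ and $\sigma^2=\sum_jp_j(w_j-\mu)^2$. For
$0<\epsilon\le\sigma^2$,
\[
\inf_{R:\ \cF(R)>\mu+\epsilon}\KL(R,P)\ \ge\
\frac{\epsilon^2}{2\sigma^2}-\frac{\epsilon^3}{4\sigma^4}.
\]
\end{proposition}

The statement in \cite{NT} displays $2\epsilon^2/\sigma^2$ as the leading term.
This is a misprint for $\epsilon^2/(2\sigma^2)$, which is what the proof there
arrives at. For a fair coin the infimum is
$\kl(\frac12+\epsilon,\frac12)=2\epsilon^2+O(\epsilon^4)$, whereas
$2\epsilon^2/\sigma^2=8\epsilon^2$. If $\sigma=0$, the infimum is infinite for
every $\epsilon>0$.

\subsection{The Sanov-ball and the confidence polytope}

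The intervals of \cite{NT} use three sets, each depending on $\delta\in(0,1)$:
\begin{align*}
\C_\cF&=\C_\cF\bigl(\hat P_n,\ n^{-1}\log(2/\delta)\bigr),\\
\C_{\rm Sanov}&=\bigl\{Q:\ n\KL(\hat P_n,Q)\le(k-1)\log(2(k-1)/\delta)\bigr\},\\
\C_{\rm Polytope}&=\bigl\{Q:\ n\kl(\hat p_j,q_j)\le\log(2k/\delta)
\text{ for all }j\bigr\}.
\end{align*}
Theorem~\ref{thm:main} suffices for all three. The bound for $\C_{\rm Sanov}$ is
due to Mardia et al.\ \cite{Mardia}, and we recover it by the familiar reduction
to binomials.

\begin{corollary}
Each of these sets contains $P$ with probability at least $1-\delta$. If they are
formed with $\delta/2$ in place of $\delta$, then the range of $\cF$ over
$\C_\cF\cap\C_{\rm Sanov}$ contains $\cF(P)$ with probability at least
$1-\delta$, and so does its range over $\C_\cF\cap\C_{\rm Polytope}$.
\end{corollary}

\begin{proof}
For $\C_\cF$ this is Theorem~\ref{thm:main}. With two letters, the theorem says
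that $Y\sim\operatorname{Bin}(N,\theta)$ satisfies
\begin{equation}\label{eq:binary}
\Pr\bigl(N\kl(Y/N,\theta)\ge v\bigr)\le2e^{-v}\qquad(N\ge1,\ v>0).
\end{equation}
A union bound over the counts $n_j=n\hat p_j$ handles $\C_{\rm Polytope}$. Next
put $N_j=n_j+\dots+n_k$ and $\theta_j=p_j/(p_j+\dots+p_k)$. Substituting
$p_i=\theta_i\prod_{j<i}(1-\theta_j)$, and the corresponding factorization of
$\hat p_i$, for each observed letter $i$ gives
\[
n\KL(\hat P_n,P)=\sum_{j<k:\ N_j>0}N_j\kl(n_j/N_j,\theta_j).
\]
Given $N_j$, the count $n_j$ is $\operatorname{Bin}(N_j,\theta_j)$. So
\eqref{eq:binary} with $v=\log(2(k-1)/\delta)$ and a union bound over $j<k$
handle $\C_{\rm Sanov}$. One more union bound gives the claim about
intersections.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The coverage guarantee of Nowak and T\'anczos holds because, on each side of the
mean, a single reweighting of the true distribution multiplies the probability
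of every failing sample by at least $e^{nz}$. Finding that reweighting takes only
the intermediate value theorem. The argument relies on samples being ordered by
their averages, so it does not by itself give Csisz\'ar's inequality for
arbitrary convex sets. The intervals do not need that generality, but we include
it in Appendix~\ref{app:csiszar}.

\begin{thebibliography}{99}
\bibitem{B20} A.~Balsubramani. Sharp finite-sample concentration of independent
variables. arXiv:2008.13293, 2020.
\bibitem{B26} A.~Balsubramani. An information identity reveals the geometry of
deviation events. arXiv:2609.38159, 2026.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{Chen} X.~Chen. A likelihood ratio approach for probabilistic
inequalities. arXiv:1308.4123, 2013.
\bibitem{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a
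hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23
(1952), 493--507.
\bibitem{Cramer} H.~Cram\'er. Sur un nouveau th\'eor\`eme-limite de la th\'eorie
des probabilit\'es. \emph{Actualit\'es Sci. Indust.} 736 (1938), 5--23.
\bibitem{Csiszar} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.
\bibitem{Garivier} A.~Garivier. Informational confidence bounds for
self-normalized averages and applications. arXiv:1309.3376, 2013.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{Mardia} J.~Mardia, J.~Jiao, E.~T\'anczos, R.~D.~Nowak and T.~Weissman.
Concentration inequalities for the empirical distribution. arXiv:1809.06522, 2018.
\bibitem{NT} R.~Nowak and E.~T\'anczos. Tighter confidence intervals for rating
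systems. arXiv:1912.03528, 2019.
\bibitem{PS} J.~Polzehl and V.~Spokoiny. Propagation-separation approach for
local likelihood estimation. \emph{Probab. Theory Related Fields} 135 (2006),
335--362.
\end{thebibliography}

\appendix

\section{Proof of Csisz\'ar's inequality}\label{app:csiszar}

The argument below is Csisz\'ar's \cite{Csiszar}, with his information identity
condensed into one use of AM--GM. It is shorter than the version in \cite{NT},
but we do not claim it as a different proof.

\begin{theorem}[Theorem 3 of \cite{NT}]
For every convex set $E$ of distributions on $[k]$,
\[
\Pr(\hat P_n\in E)\le\exp\Bigl(-n\inf_{Q\in E}\KL(Q,P)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $A=\{x:T_x\in E,\ P^n(x)>0\}$, and assume that $A$ is nonempty. Put
$\lambda_x=P^n(x)/P^n(A)$ and $Q=\sum_{x\in A}\lambda_xT_x$, which lies in $E$ by
convexity. With products taken over the support of $Q$, AM--GM with weights
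$\lambda_x$ gives
\[
\frac1{P^n(A)}\ge\frac{Q^n(A)}{P^n(A)}
=\sum_{x\in A}\lambda_x\prod_j(q_j/p_j)^{nT_x(j)}
\ge\prod_j(q_j/p_j)^{nq_j}=e^{n\KL(Q,P)}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:asymptotics}}\label{app:asymptotics}

Let $\cF(R)>\mu+\epsilon$ and $\KL(R,P)<\infty$, and set
$t=\epsilon/\sigma^2\in(0,1]$. For $|v|\le1$ the exponential series gives
$e^v\le1+v+v^2/2+|v|^3/4$, because $\sum_{i\ge3}1/i!<1/4$. Apply \eqref{eq:amgm}
with $Q=P$, $a=e^{t(1-\mu)}$ and $b=e^{-t\mu}$. Since $|w_j-\mu|\le1$,
\[
e^{t\epsilon-\KL(R,P)}\le\sum_jp_je^{t(w_j-\mu)}
\le1+\frac{t^2\sigma^2}2+\frac{t^3\sigma^2}4
\le\exp\Bigl(\frac{t^2\sigma^2}2+\frac{t^3\sigma^2}4\Bigr).
\]
Taking logarithms and substituting the value of $t$ gives
$\KL(R,P)\ge\epsilon^2/(2\sigma^2)-\epsilon^3/(4\sigma^4)$.\qed

\end{document}
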